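# Critical penalties for the risk hull method in linear statistical inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Gaussian inverse problem with singular values $b_k\sim k^{-\beta}$, $\beta>0$. The known oracle inequalities for risk hull minimization (RHM) with penalty $(1+\alpha)U_0$ have leading constant $1+\gamma$ and a residual of order at least $\epsilon^2\gamma^{-4\beta-1}$. We determine the true exponent of this residual as a function of $\alpha$, for a class of filters containing projection, Pinsker-type and sufficiently high order Tikhonov filters. Above a critical value of $\alpha$, RHM satisfies the inequality with leading constant one and residual $O(\epsilon^2)$. Below it, this is false. We solve the same problem for the best of all parameter selection rules, and show that a randomized penalty is optimal. For projections both critical values are explicit, they exceed one, and they differ.

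**Mathematics Subject Classification.** 62G05, 62G20.

*Keywords and phrases.* Inverse problems, oracle inequality, risk hull, lower bound, moderate deviations.

## 1. Introduction

After a singular value decomposition, a linear inverse problem in Gaussian white noise takes the form
$$y_k=b_k\theta_k+\epsilon\xi_k,\qquad k\in\mathbb N=\{1,2,\dots\}.$$
The $\xi_k$ are independent standard Gaussian variables, $\epsilon>0$ and $b_k>0$ are known, and $\theta$ is square summable. We assume throughout that $k^\beta b_k\to1$ for some $\beta>0$. A family of filters $\lambda(t)$, $t\in\mathbb N$, gives estimators $\hat\theta_t=(\lambda_k(t)b_k^{-1}y_k)_k$ with quadratic risk
$$R(\theta,t)=B(t)+v(t),\qquad B(t)=\sum_k(1-\lambda_k(t))^2\theta_k^2,\qquad v(t)=\epsilon^2\sum_k\lambda_k^2(t)b_k^{-2}.$$

The RHM method selects $t$ by adding a penalty $(1+\alpha)U_0(t)$ to the unbiased risk estimate. It was introduced by Cavalier and Golubev [4] for projections and extended by Marteau [11] to other spectral filters. For $\alpha>1$ and small $\gamma$, the selected bandwidth $t^*$ satisfies
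$$\mathbb E_\theta\|\hat\theta_{t^*}-\theta\|^2\le(1+\gamma)\min_t\{R(\theta,t)+(1+\alpha)U_0(t)\}+C\epsilon^2\gamma^{-4\beta-1}.\tag{1.1}$$
In [11] there is a further factor, logarithmic in the range of bandwidths. Both papers obtain the same power of $\gamma$ for unpenalized unbiased risk estimation (URE). Their rates therefore do not show what the penalty achieves.

We prove that, for the filters of Section 3.1, the correct exponent in (1.1) is
$$\chi(J)=\frac{(4\beta+1)(1-J)}{1+(4\beta+1)J},\qquad J=\frac{(1+\alpha)^2}{K_{\rm rhm}},\tag{1.2}$$
as long as $0<J<1$. The constant $K_{\rm rhm}$ depends only on $\beta$ and on the shape of the filter. If $J>1$, one can take $\gamma=0$ with a residual $C\epsilon^2$. The same statements hold for the best selection rule, with a constant $K_{\rm sel}\le K_{\rm rhm}$. We also show that, for continuous filter shapes, the power $\gamma^{-4\beta-1}$ cannot be improved in the risk hull of [11], from which (1.1) is derived.

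Section 2 recalls the method and earlier work. Section 3 gives the assumptions, the critical constants and the lower bound for the hull. The main theorems are stated in Section 4 and proved in Section 5. Section 6 collects the probabilistic tools and can be read first.

## 2. The risk hull principle

### 2.1. The method

A deterministic function $V(\theta,t)$ is a *risk hull* if $\mathbb E_\theta\sup_t[\|\hat\theta_t-\theta\|^2-V(\theta,t)]\le0$. The hulls of [4, 11] are built from
$$U_0(t)=\inf\{x>0:\mathbb E\,\eta(t)\mathbf 1_{\{\eta(t)>x\}}\le\epsilon^2\},\qquad\eta(t)=\epsilon^2\sum_k\lambda_k^2(t)b_k^{-2}(\xi_k^2-1).$$
Fix $\alpha>-1$ and write
$$\bar\alpha=1+\alpha,\qquad P=\bar\alpha U_0,\qquad R_\alpha(\theta,t)=R(\theta,t)+P(t),\qquad r(\theta)=\min_tR_\alpha(\theta,t).$$
With $h_k=2\lambda_k-\lambda_k^2$, the unbiased estimate of $R(\theta,t)-\|\theta\|^2$ is
$$U(y,t)=v(t)-\sum_kh_k(t)b_k^{-2}(y_k^2-\epsilon^2).$$
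The RHM rule $t^*$ is the smallest minimizer of $U(y,t)+P(t)$ over $\mathbb N$.

A *selection rule* is any $\mathbb N$-valued function $\hat t$ of the data and, possibly, of an independent random variable. Its *residual* at $\gamma\ge0$ is
$$\mathcal R(\hat t,\gamma)=\epsilon^{-2}\sup_\theta\big[\mathbb E_\theta\|\hat\theta_{\hat t}-\theta\|^2-(1+\gamma)r(\theta)\big]_+ .$$

### 2.2. Earlier work

Oracle inequalities for URE go back to Kneip [8] for ordered smoothers and to [5] for inverse problems. The choice of $\alpha$ is discussed in [4, 10, 11]. The simulations of [4] use $\alpha=1.1$. In [11], a value near $2$ is recommended, with a warning that the penalty may be insufficient when the constant $C_T$ in
$$\sum_k\lambda_k^2(t)b_k^{-4}\le C_T\sum_k\lambda_k^4(t)b_k^{-4}\tag{2.1}$$
is large.

Golubev [7] treats arbitrary spectra and ordered filters, with a penalty built from $h_k$ instead of $\lambda_k^2$. His remainder is of order $r\log^{-1/4}r$ for a large normalized penalized oracle risk $r$, so it is also unbounded. A bounded remainder is obtained by Bellec and Yang [1], but in prediction loss and by averaging the estimators. Minimal penalties in model selection are studied in [2]. They mark the point at which the order of the risk deteriorates, whereas our thresholds concern the additive term. We know of no earlier determination of the residual in (1.1).

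## 3. Risk hull

### 3.1. Assumptions and critical constants

Put $p=2\beta+1$. We consider filters $\lambda_k(t)=\ell(k/t)$ and write $h=2\ell-\ell^2$. The following hypotheses are in force in all statements.

**Filter hypotheses.** *The function $\ell:[0,\infty)\to[0,1]$ is non-increasing, with $\ell(0)=1$. It is either continuous or equal to $\mathbf 1_{[0,1]}$. Moreover:*

- **(F1)** *$\ell(x)\le Cx^{-\nu}$ for some $\nu>p$;*
- **(F2)** *for some integer $q\ge2$, $1-\ell(x/q)\le\frac12(1-\ell(x))$ on $[0,1]$;*
- **(F3)** *$x^ph(x)$ has a unique maximizer $x_0$.*

Let
$$v_1=\int_0^\infty\ell^2x^{2\beta}dx,\qquad I=\int_0^\infty\ell^4x^{4\beta}dx,\qquad C_\ell=\frac1I\int_0^\infty\ell^2x^{4\beta}dx .$$
Thus $C_\ell$ is the limit, as $t\to\infty$, of the ratio of the two sums in (2.1).

The difficult signals are those for which a very small bandwidth and a large one are both nearly optimal. Their rescaled energy distributions form the set $\mathcal M$ of positive measures $\mu$ on $(0,\infty)$ such that
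$$\int h(x/s)\,\mu(dx)\le v_1s^p\quad\text{for all }s>0,\text{ with equality at }s=1.\tag{3.1}$$
This set contains $\mu_0=v_1h(x_0)^{-1}\delta_{x_0}$. For $\mu\in\mathcal M$, put
$$S(\mu)=\frac1I\Big(\int h^2x^{4\beta}dx+2\int h^2x^{2\beta}d\mu\Big),\qquad\Gamma(\mu)=\frac2I\Big(\int\ell hx^{4\beta}dx+\int\ell hx^{2\beta}d\mu\Big).$$
In units of $\operatorname{Var}\eta(t)$, $S$ is the limiting variance of $U(y,t)$. Likewise, $\Gamma$ is the limiting covariance of $U(y,t)$ with $U(y,t)-\|\hat\theta_t-\theta\|^2$. The critical constants are
$$K_{\rm rhm}=\sup_{\mathcal M}\frac{\Gamma^2}S,\qquad K_{\rm sel}=\sup_{\mathcal M}\min\Big(\Gamma,\frac{\Gamma^2}S\Big).$$

**Lemma 3.1.** *We have $2C_\ell\le K_{\rm sel}\le K_{\rm rhm}\le4C_\ell+2v_1I^{-1}\max_xx^{2\beta}\ell(x)$.*

The next result concerns hulls of the form given in Theorem 3.2 of [11].

**Theorem 3.2.** *Let $\ell$ be continuous and $\alpha>-1$. There is $c>0$ such that, for small $\gamma>0$, if*
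$$(1+\gamma)R_\alpha(\theta,t)+\gamma\min_sR(\theta,s)+\epsilon^2\varrho$$
*is a risk hull for every $\theta$, then $\varrho\ge c\gamma^{-4\beta-1}\log^{-2\beta}(1/\gamma)$.*

The proof uses only two bandwidths, both at most $\gamma^{-2}$. Sharper maximal inequalities therefore cannot reduce the power of $\gamma$ in the hull.

### 3.2. Examples

**Example 1** (projection). For $\ell=\mathbf 1_{[0,1]}$ we have $S=1+\rho$ and $\Gamma=2+\rho$, where $\rho=2(4\beta+1)\int_{(0,1]}x^{2\beta}d\mu$. Since $\mu((0,1])=1/p$, the largest $\rho$ is obtained for $\mu=\delta_1/p$. Both $\Gamma$ and $\Gamma^2/S$ increase with $\rho$, so
$$K_{\rm sel}=\frac{12\beta+4}{2\beta+1}\in(4,6),\qquad K_{\rm rhm}=\frac{(12\beta+4)^2}{(2\beta+1)(10\beta+3)}\in\Big(\frac{16}3,\frac{36}5\Big).\tag{3.2}$$

**Example 2** (Pinsker-type filters). For $\ell(x)=(1-x^a)_+$, $a>0$, we have $h(x)=(1-x^{2a})_+$, and the hypotheses hold.

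**Example 3** (Tikhonov filters). If $b_k=k^{-\beta}$, the Tikhonov filter of order $a$ in [11] is, after reparametrization, given by $\ell(x)=(1+x^\nu)^{-1}$ with $\nu=2\beta(1+2a)$. Condition (F1) means $4a\beta>1$, and (F2) is immediate. With $z=x^\nu$,
$$\frac{d\log h}{d\log z}=-\frac{2z^2}{(1+z)(1+2z)}$$
is strictly decreasing, which gives (F3). For $\beta=1$ and $a=1/2$, beta integrals give $C_\ell=32/7$. Hence $K_{\rm sel}>9$ in this case.

Ordinary Tikhonov regularization ($a=0$) and Landweber iteration are not covered. For them, the left side of (2.1) is infinite.

## 4. Oracle efficiency

Recall the function $\chi$ from (1.2).

**Theorem 4.1.** *Assume $k^\beta b_k\to1$ with $\beta>0$, the filter hypotheses, and $\alpha>-1$.*

*(i) If $(1+\alpha)^2>K_{\rm rhm}$, there is $C$ such that, for all $\theta$ and $\epsilon$,*
$$\mathbb E_\theta\|\hat\theta_{t^*}-\theta\|^2\le\min_tR_\alpha(\theta,t)+C\epsilon^2.\tag{4.1}$$

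*(ii) If $J=(1+\alpha)^2/K_{\rm rhm}<1$, then $\mathcal R(t^*,\gamma)=\gamma^{-\chi(J)+o(1)}$ as $\gamma\to0$. In particular, (4.1) fails for every $C$.*

To describe an optimal rule, put $d(t)=\epsilon^2\sqrt{2I}\,t^{p-1/2}$, which is asymptotic to the standard deviation of $\eta(t)$. Draw one standard Gaussian variable $\zeta$, independent of the data. For $\kappa\ge0$, let $t_\kappa$ be the smallest minimizer of
$$U(y,t)+\tilde P(t),\qquad\tilde P(t)=\big(P(t)^2-\kappa\,d(t)^2\zeta^2\big)_+^{1/2}.$$
The choice $\kappa=0$ gives RHM.

**Theorem 4.2.** *Make the same assumptions.*

*(i) If $K_{\rm sel}<\kappa<(1+\alpha)^2$, then $t_\kappa$ satisfies (4.1).*

*(ii) If $J=(1+\alpha)^2/K_{\rm sel}<1$, then*
$$\inf_{\hat t}\mathcal R(\hat t,\gamma)=\gamma^{-\chi(J)+o(1)}\quad\text{as }\gamma\to0,$$
*where the infimum is over all selection rules. This exponent is approached by the rules $t_\kappa$ as $\kappa\downarrow K_{\rm sel}$.*

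For projections, (3.2) shows that RHM with $\alpha=2$ satisfies (4.1) for every $\beta$. When $\alpha$ is only slightly larger than $1$, no selection rule does. For $\beta=1$, the critical values of $\alpha$ are about $1.562$ for RHM and $1.309$ for the best rule. With $\beta=1$ and $\alpha=1.1$, the exponent of RHM is about $0.376$, against $5$ in (1.1). In general, the exponent tends to $4\beta+1$ as the penalty is switched off, that is, as $\alpha\downarrow-1$.

Lemma 3.1 quantifies the warning of [11] about $C_T$. No rule satisfies (4.1) when $(1+\alpha)^2<2C_\ell$. In particular, $\alpha=2$ is too small for the Tikhonov filter with $\beta=1$ and $a=1/2$.

The constants in these theorems depend on $(b_k)$, $\ell$, $\alpha$ and $\kappa$. We do not decide whether (4.1) holds exactly at the critical values. Theorem 4.2 concerns selection, and says nothing about averages of the $\hat\theta_t$. Finally, the benchmark $r(\theta)$ increases with $\alpha$, so a smaller residual need not mean a smaller risk.

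## 5. Proofs

### 5.1. Notation and first bounds

By scaling, we take $\epsilon=1$. Write $\sigma_k=b_k^{-1}$ and $X_k=b_k^{-1}y_k=\theta_k+\sigma_k\xi_k$. The positive constants $c,C$ never depend on $\theta$ or on the rule. In a limit $N\to\infty$, an event is *negligible* if its probability is $O(N^{-L})$ for every $L$. Put
$$u(t)=\sqrt{(4\beta+1)\log3t},\qquad D(t)=d(t)u(t),$$
so that $e^{u(t)^2/2}\asymp d(t)$. By (F1),
$$v(t)\sim v_1t^p,\qquad\sum_kh_k(t)\sigma_k^2\sim ct^p,\qquad\lambda_k(t)\sigma_k^2\le Ct^{p-1}.\tag{5.1}$$

Introduce the centered processes
$$G(t)=\sum_kh_k(t)(X_k^2-\sigma_k^2-\theta_k^2),\qquad W(t)=2\sum_k\lambda_k(t)(X_k^2-\sigma_k^2-\theta_kX_k).$$
Then
$$U(y,t)=R(\theta,t)-\|\theta\|^2-G(t),\qquad\|\hat\theta_t-\theta\|^2=R(\theta,t)+W(t)-G(t),\tag{5.2}$$
$$\operatorname{Var}G=\sum_kh_k^2(2\sigma_k^4+4\sigma_k^2\theta_k^2),\qquad\operatorname{Cov}(G,W)=4\sum_k\lambda_kh_k(\sigma_k^4+\sigma_k^2\theta_k^2).\tag{5.3}$$
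By (6.2), $G(t)=o(t^p)$ almost surely, so the rules $t_\kappa$ are well defined.

Let $\Phi(t)=\sum_kh_k(t)(\sigma_k^2+\theta_k^2)$. For $s\le t$ we have $(\lambda_k(t)-\lambda_k(s))^2\le\lambda_k(t)(h_k(t)-h_k(s))$. Hence
$$\operatorname{Var}(G(t)-G(s))+\operatorname{Var}(W(t)-W(s))\le Ct^{p-1}(\Phi(t)-\Phi(s)).\tag{5.4}$$
Note that $\Phi(t)=\sum_kh_k(t)\sigma_k^2+\|\theta\|^2-B(t)$.

For fixed $z>0$, Lemma 6.3 gives $\mathbb P(\eta(t)>zD(t))=d(t)^{-z^2+o(1)}$. With Hölder's inequality, it follows that $\mathbb E\,\eta(t)\mathbf 1_{\{\eta(t)>zD(t)\}}=d(t)^{1-z^2+o(1)}$. Therefore
$$P(t)\sim\bar\alpha D(t)=o(t^p).\tag{5.5}$$

### 5.2. Proofs of Lemma 3.1 and Theorem 3.2

Write $\Gamma=\Gamma_0+\Gamma_1$ for the two terms in its definition. Since $\ell\le h\le2\ell$, we have $\Gamma_0\ge2C_\ell$ and $S\le\Gamma_0+2\Gamma_1$. Thus both $\Gamma$ and $\Gamma^2/S$ are at least $\Gamma_0$. The Cauchy–Schwarz inequality gives
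$$\Gamma^2/S\le4C_\ell+2I^{-1}\int\ell^2x^{2\beta}d\mu .$$
Since $\int\ell\,d\mu\le v_1$, Lemma 3.1 follows. $\square$

For Theorem 3.2, the function $\ell(1-\ell)$ is continuous, vanishes at $0$, and is not identically zero. It therefore takes different values at $x$ and $x/2$ for some $x>0$. Let $\theta$ have a single non-zero coordinate, $\theta_k^2=MN^pu(N)^2$ at $k=\lceil xN\rceil$, where $M\ge1$.

The part of $H=W-G$ which is odd in $\xi$ is $-2\lambda_k(1-\lambda_k)\theta_k\sigma_k\xi_k$. By the symmetry $\xi\mapsto-\xi$, for large $N$,
$$\mathbb E\max\{H(N),H(2N)\}=\tfrac12\mathbb E|H(N)-H(2N)|\ge c\sqrt M\,D(N).$$
At $t=N$ and $t=2N$, the proposed hull exceeds $R(\theta,t)$ by at most $CD(N)+C\gamma MN^pu(N)^2+\varrho$. Fix $M$ large. Then take the largest $N$ with $\sqrt N\,u(N)\le c'/\gamma$, where $c'$ is small. We obtain $\varrho\ge D(N)\asymp\gamma^{-4\beta-1}\log^{-2\beta}(1/\gamma)$. $\square$

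### 5.3. Upper bounds in Theorems 4.1 and 4.2

We treat two cases together: either $\kappa=0$ and $K=K_{\rm rhm}$, or $\kappa=K>K_{\rm sel}$. Write $\hat t$ for the rule with parameter $\kappa$.

**Proposition 5.1.** *If $0<J<\bar\alpha^2/K$ and $e=(1-J)_+(p-\frac12)/p$, then*
$$\mathbb E_\theta\|\hat\theta_{\hat t}-\theta\|^2\le r(\theta)+C(1+r(\theta))^e\quad\text{for all }\theta.$$

Taking $J>1$ proves part (i) of both theorems. For $J<1$ we have $e/(1-e)=\chi(J)$, so $\mathcal R(\hat t,\gamma)\le C\gamma^{-\chi(J)}$ for $\gamma\le1$. This gives the upper bounds in part (ii).

From now on, $t_0$ denotes a minimizer of $R_\alpha(\theta,\cdot)$, and
$$\Delta(t)=R_\alpha(\theta,t)-r(\theta)\ge0,\qquad\bar G(t)=G(t)-G(t_0),\qquad\bar W(t)=W(t)-W(t_0).$$
For $n\ge t_0$,
$$B(t_0)-B(n)=(v+P)(n)-(v+P)(t_0)-\Delta(n)\le Cn^p.\tag{5.6}$$
We first explain how $\mathcal M$ arises.

**Lemma 5.2.** *Consider a sequence of pairs $(\theta,t)$ with $t_0/t\to0$ and $\Delta(t)=o(t^p)$. There is $\mu\in\mathcal M$ such that, along a subsequence,*
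$$\operatorname{Var}\bar G(t)/d(t)^2\to S(\mu),\qquad\operatorname{Cov}(\bar G(t),\bar W(t))/d(t)^2\to\Gamma(\mu).$$

*Proof.* Let $\vartheta_k=(1-\lambda_k(t_0))\theta_k$ and $\mu_t=t^{-p}\sum_k\vartheta_k^2\delta_{k/t}$. If $n\ge t_0$ and $k\le n$, then (F2) gives $1-\lambda_k(qn)\le\frac12(1-\lambda_k(t_0))$. Thus $\frac34\sum_{k\le n}\vartheta_k^2\le B(t_0)-B(qn)$, and (5.6) yields
$$\mu_t((0,x])\le C\max(x,t_0/t)^p.\tag{5.7}$$

Suppose that $\ell$ is continuous, and extract a vague limit $\mu$ on $(0,\infty)$. Fix $s>0$ and put $n=\lceil st\rceil$. We have
$$B(t_0)-B(n)=\sum_k(h_k(n)-h_k(t_0))\theta_k^2,$$
and the $k$th term lies between $0$ and $h_k(n)\vartheta_k^2$. By (5.7) and (F1), the indices with $k/t\notin[\delta,1/\delta]$ eventually contribute at most $Ct^p(\delta^p+\delta^{\nu-p})$. On the other indices, $\lambda_k(t_0)\to0$ uniformly. Hence
$$t^{-p}(B(t_0)-B(n))\to\int h(x/s)\,\mu(dx),$$
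and (5.6) shows that $\mu\in\mathcal M$.

The variance and covariance are given by (5.3), with $h_k$ and $\lambda_k$ replaced by their increments from $t_0$ to $t$. Their terms involving $\theta_k$ are at most $Ct^{p-1}h_k(t)\vartheta_k^2$, so the same truncation applies. The remaining terms are Riemann sums.

For projections, restrict $\mu_t$ to $(0,1]$ and take a weak limit on $[0,1]$. By (5.6), it has total mass $v_1$ and satisfies $\mu([0,s])\le v_1s^p$ at continuity points, hence for every $s$. The two limits follow from the continuity of $x^{2\beta}$. $\square$

*Proof of Proposition 5.1.* Comparing the criterion at $\hat t$ and at $t_0$ gives
$$\Delta(\hat t)\le\bar G(\hat t)+(P-\tilde P)(\hat t).\tag{5.8}$$
Put $\Xi=d\sqrt u$ and $Q=\bar W(\hat t)-\tilde P(\hat t)+\Xi(\hat t)$. By (5.2) and (5.8),
$$\mathbb E\|\hat\theta_{\hat t}-\theta\|^2-r(\theta)\le\mathbb EQ_+-\mathbb E\,\Xi(\hat t).$$
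For every $C$, the function $Cd-\Xi$ is bounded above. It is therefore enough to prove that
$$\mathbb EQ_+\le C\,\mathbb Ed(\hat t)+C(1+r(\theta))^e.\tag{5.9}$$
The tail bounds below also show that these expectations are finite.

*Step 1: an envelope, and bandwidths below $t_0$.* Let $N$ range over the numbers $N_j=2^jt_0$, $j\ge0$. The sets
$$T_N=\{t\le N:B(t)\le B(t_0)+N^p\}$$
are increasing intervals. They contain $[t_0,N]$ and exhaust $\mathbb N$. By (5.6), $\Phi$ varies by at most $CN^p$ on $T_N$. Define
$$M_N=\max_{T_N}(|\bar G|+|\bar W|)+\sqrt\kappa\,d(N)|\zeta|.$$
Lemma 6.1 and (5.4) give
$$\mathbb P\big(M_N>Cd(N)(\sqrt x+N^{-1/4}x)\big)\le e^{-x},\qquad x\ge1.\tag{5.10}$$
Since $P-\tilde P\le\sqrt\kappa\,d|\zeta|$ and $\Xi\le P/2+C$,
$$\hat t\in T_N\quad\Longrightarrow\quad\Delta(\hat t)\le M_N\ \text{ and }\ Q\le M_N-P(\hat t)/2+C.\tag{5.11}$$

There is a constant $j_0$ such that $\Delta(t)\ge cN_j^p$ whenever $j>j_0$, $t\le t_0$ and $t\notin T_{N_{j-1}}$. Summing the tails (5.10) over these $j$, we obtain
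$$\mathbb E[Q_+;\hat t\le t_0]\le Cd(t_0),\qquad\mathbb P(\hat t\le N_j,\ \hat t\notin T_{N_j})\le Ce^{-c\sqrt{N_j}}\quad(j\ge j_0).\tag{5.12}$$

*Step 2: $d(t_0)\le C\,\mathbb Ed(\hat t)$.* We may assume that $t_0$ is large. Let $t_1=\lceil\delta t_0\rceil$ with $\delta\le1/4$. The variable $G(t_0)-G(t_1)$ has variance at least $cd(t_0)^2$. By (6.1), it is asymptotically Gaussian after normalization, uniformly in $\theta$. It therefore exceeds $c_1d(t_0)$ with probability at least $1/3$, where $c_1$ does not depend on $\delta$.

If $\hat t\in T_{N_{j_0}}\cap[1,t_1]$, then (5.8) bounds this variable by the oscillation of $G$ on that interval plus $\sqrt\kappa\,d(t_1)|\zeta|$. By (5.4) and Lemma 6.1, this bound has mean at most $C\delta^\beta d(t_0)$. For a small fixed $\delta$, Markov's inequality and (5.12) give $\mathbb P(\hat t>\delta t_0)\ge1/6$. The claim follows.

*Step 3: bandwidths far above $t_0$.* For $N=N_j$, $j\ge1$, put
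$$a_N=\mathbb P(N/2<\hat t\le N,\ Q>0).$$
Fix $J'\in(J,\bar\alpha^2/K)$ and $\delta\in(0,1)$. We claim that there is $n$, independent of $\theta$, such that
$$a_N\le\max\Big\{d(N)^{-J'},\ N^{-1/n}\,\frac{\mathbb Ed(\hat t)}{d(N)}\Big\}\quad\text{if }N\ge n\text{ and }t_0\le N^{1-\delta}.\tag{5.13}$$
In words, a harmful selection is either very rare, or much rarer than other selections whose penalty compensates for it.

Suppose the claim is false. Then there is a sequence $(\theta,N)$, with $N\to\infty$ and $t_0\le N^{1-\delta}$, such that
$$a_N>d(N)^{-J'},\qquad a_N\ge N^{-o(1)}\,\mathbb Ed(\hat t)/d(N).\tag{5.14}$$
Split $(N/2,N]$ into $O(\log N)$ intervals on which $\Phi$ varies by at most $N^p/\log N$. By (5.1), the ratio of two points of one interval tends to $1$. By Corollary 6.2, outside a negligible event, $G$ and $W$ oscillate by $o(D(N))$ on each interval.

Choose an interval carrying at least $a_N/(C\log N)$ of the probability $a_N$, and let $t$ minimize $\Delta$ on it. Put
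$$g=\frac{\bar G(t)}{D(t)},\qquad w=\frac{\bar W(t)}{D(t)},\qquad z=\frac\zeta{u(t)},\qquad\psi(z)=(\bar\alpha^2-\kappa z^2)_+^{1/2}.$$
On this interval, $\tilde P/D(t)=\psi(z)+o(1)$ uniformly in $z$. By (5.8), up to a negligible probability,
$$a_N\le C\log N\cdot\mathbb P\big(g+\bar\alpha-\psi(z)\ge\Delta(t)/D(t)-o(1),\ \ w\ge\psi(z)-o(1)\big).$$
By (5.10) and (5.14), $\Delta(t)/D(t)$ is bounded. Pass to a subsequence on which it has a limit $\Delta_0$, the conclusion of Lemma 5.2 holds, and $\operatorname{Var}\bar W(t)/d(t)^2$ converges. By Lemma 6.3, $(g,w,z)$ satisfies a large deviation principle with speed $\log d(N)$ and rate
$$\mathcal I=\frac{g^2}S+\frac{(w-\Gamma g/S)^2}\tau+z^2$$
for some $\tau\ge0$, with the convention $0/0=0$. Let
$$\mathcal F=\{g+\bar\alpha-\psi(z)\ge\Delta_0\},\qquad J_0=\inf_{\mathcal F}\mathcal I,\qquad J_1=\inf_{\mathcal F\cap\{w\ge\psi(z)\}}\mathcal I.$$
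The large deviation upper bound gives $a_N\le d(N)^{-J_1+o(1)}$. Hence $J_0\le J_1\le J'$.

We next bound $\mathbb Ed(\hat t)$ from below. Fix a small $\rho>0$. Shifting a minimizer of $\mathcal I$ on $\mathcal F$ by $3\rho(1,\Gamma/S,0)$ shows that the event
$$\{g+\bar\alpha-\psi(z)>\Delta_0+2\rho\}$$
has probability at least $d(N)^{-J_0-C\rho-o(1)}$. On this event, comparison of the criterion at $\hat t$ and at $t$ gives
$$\bar G(\hat t)+(P-\tilde P)(\hat t)\ge\rho D(t).$$
Take $N'=2^{-i}N$, with $i$ fixed and so large that (5.10) gives $\mathbb P(M_{N'}\ge\rho D(t))\le d(N)^{-J'-1}$. By (5.12), the event $\{\hat t\le N',\hat t\notin T_{N'}\}$ is negligible. Thus $\mathbb P(\hat t>N')\ge d(N)^{-J_0-C\rho-o(1)}$. Since $\rho$ is arbitrary,
$$\mathbb Ed(\hat t)/d(N)\ge d(N)^{-J_0-o(1)}.$$
The second inequality in (5.14) now implies $J_1=J_0$.

Consequently, some minimizer $(g,w,z)$ of $\mathcal I$ on $\mathcal F$ satisfies $w\ge\psi:=\psi(z)$ and $\mathcal I<\bar\alpha^2/K$. The set $\mathcal F$ does not constrain $w$, so $w=\Gamma g/S$. If $\kappa=0$, then $\psi=\bar\alpha$. If $\kappa=K$, then $\psi>0$ and $z^2=(\bar\alpha^2-\psi^2)/K$. In both cases,
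$$0<\psi\le\Gamma g/S,\qquad g^2/S<\psi^2/K.$$
These inequalities imply $K<\Gamma^2/S$, which is a contradiction when $\kappa=0$.

When $\kappa=K>K_{\rm sel}$, they force $K>\Gamma$. Decrease $g$ and $\psi$ by the same small amount, increasing $|z|$ accordingly and keeping $w=\Gamma g/S$. The point stays in $\mathcal F$, so minimality gives $g/S\le\psi/K$. Then $\psi\le\Gamma\psi/K<\psi$, again a contradiction. This proves (5.13).

*Step 4: summation.* By (5.10) and (5.11), for some $c_0\in(0,1)$,
$$\mathbb E[Q_+;N/2<\hat t\le N]\le Cd(N)a_N\log3N+C/N,\qquad a_N\le CN^{-c_0}.$$
Take $\delta=c_0/(2p)$, and divide the dyadic values of $N$ into three groups.

- Those with $N^{1-\delta}<t_0$ or $N<n$ contribute at most $Cd(t_0)$ in total.
- If $N^p\ge C(1+r(\theta))$ with $C$ large, then $\Delta\ge cN^p$ on $(N/2,N]$. The probability of selecting this block is at most $Ce^{-c\sqrt N}$, so these blocks contribute at most $C$.
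- By (5.13), the others contribute at most $C(1+r(\theta))^e+C\,\mathbb Ed(\hat t)$.

Together with (5.12) and Step 2, this proves (5.9). $\square$

### 5.4. Least favorable signals

We now let $N\to\infty$, and abbreviate $d=d(N)$, $u=u(N)$ and $D=du$. Both lower bounds will follow from an estimate of the form
$$\mathcal R(\hat t,\gamma)+C\gamma(N\log N)^p+C\ge c\,d^{1-J},\tag{5.15}$$
valid for all large $N$, uniformly in $\gamma\in[0,1]$. We prove it for $t^*$ when $\bar\alpha^2/K_{\rm rhm}<J<1$. We also prove it, uniformly over all rules, when $\bar\alpha^2/K_{\rm sel}<J<1$.

To conclude from (5.15), take $N^{p(1-e)}\asymp\gamma^{-1+\delta}$, where $e=(1-J)(p-\frac12)/p$. This gives $\mathcal R(\hat t,\gamma)\ge c\gamma^{-(1-\delta)\chi(J)}$ for small $\gamma$. Then let $\delta$ and $J$ decrease to their lower limits.

Fix $\mu\in\mathcal M$. Replacing it by $(1-\delta)\mu+\delta\mu_0$ changes $S$ and $\Gamma$ arbitrarily little. By (F1) and (F3), we may therefore assume that $F(s)=s^{-p}\int h(x/s)\mu(dx)$ satisfies
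$$\sup_{|s-1|\ge\rho}F(s)<v_1\quad\text{for every }\rho>0.\tag{5.16}$$
For a constant $f>0$, define $\theta_k^\circ\ge0$ by
$$(\theta_k^\circ)^2=fN^p\mu\big(((k-1)/N,k/N]\big)\mathbf 1_{\{k\le N\log N\}},$$
and put $\rho^\circ(t)=R(\theta^\circ,t)-\|\theta^\circ\|^2$. Monotonicity of $h$ and dominated convergence give
$$\sum_kh_k(t)(\theta_k^\circ)^2\le ft^pF(t/N),\qquad\sum_kh_k(N)(\theta_k^\circ)^2\sim fv_1N^p.$$
The minimum of $\rho^\circ$ on $[N/2,2N]$ is thus eventually at least $cN^p$ for fixed $f<1$, and at most $-cN^p$ for fixed $f>1$. Given $m_0\in\mathbb R$, we can choose $f=f_N\to1$ so that this minimum equals $m_0D$. Condition (3.1) implies $\mu((0,x])\le Cx^p$, so $\|\theta^\circ\|^2\le C(N\log N)^p$.

Let $\mathcal W$ be the smallest interval containing $N$ and all $t\in[N/2,2N]$ with $\rho^\circ(t)\le N^p/\log N$. By (5.16), $t/N\to1$ uniformly on $\mathcal W$. At both ends of $\mathcal W$ we have $\rho^\circ=o(N^p)$. Hence $\Phi$, computed at $\theta^\circ$, varies by $o(N^p)$ on $\mathcal W$. Outside $[N/2,2N]$, (5.16) gives $\rho^\circ(t)\ge ct^p-C$.

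Define the statistics
$$G^\circ=\sum_{k\le N\log N}h_k(N)\big(X_k^2-\sigma_k^2-(\theta_k^\circ)^2\big),\qquad W^\circ=2\sum_{k\le N\log N}\lambda_k(N)(X_k^2-\sigma_k^2-\theta_k^\circ X_k),$$
and $H^\circ=W^\circ-G^\circ$. Under $\theta^\circ$, the covariance matrix of $(G^\circ,W^\circ)/d$ converges by dominated convergence. By (5.3), the first row of the limit is $(S,\Gamma)$.

We use priors with independent Gaussian coordinates, possibly degenerate, which vanish for $k>N\log N$ and satisfy
$$|\mathbb E\theta_k-\theta_k^\circ|\le CuN^{-1/2}\theta_k^\circ,\qquad\operatorname{Var}\theta_k\le CuN^{-1/2}\sigma_k^2.\tag{5.17}$$
Expectations now refer to the joint law of $(\theta,X)$. Put $\Lambda(t)=\|\hat\theta_t-\theta\|^2-\|\theta\|^2$ and $\rho(t)=\mathbb E\Lambda(t)$.

**Lemma 5.3.** *Uniformly over these priors:*

*(a) $\min_{\mathcal W}\rho=m_0D-\mathbb EG^\circ+o(D)$;*

*(b) $\sum_{t\notin\mathcal W}\mathbb E[-\Lambda(t)]_+\le C$;*

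*(c) outside a negligible event, $\Lambda(t)=\rho(t)+H^\circ-\mathbb EH^\circ+o(D)$ for all $t\in\mathcal W$.*

*Proof.* We have $\rho^\circ(t)-\rho(t)=\sum_kh_k(t)(\mathbb E\theta_k^2-(\theta_k^\circ)^2)$, and
$$|\mathbb E\theta_k^2-(\theta_k^\circ)^2|\le CuN^{-1/2}(\sigma_k^2+(\theta_k^\circ)^2).$$
The difference $\rho^\circ-\rho$ equals $\mathbb EG^\circ$ at $N$. On $\mathcal W$ it varies by $uN^{-1/2}o(N^p)=o(D)$. This proves (a).

The same bound gives $|\rho^\circ(t)-\rho(t)|\le CuN^{-1/2}t^p$. Hence $\rho(t)\ge ct^p/\log3t-C$ outside $\mathcal W$. Now
$$\Lambda(t)=\sum_k\lambda_k^2(t)X_k^2-2\sum_k\lambda_k(t)X_k\theta_k.$$
For jointly Gaussian $Y,Y'$,
$$\operatorname{Var}(YY')\le C(\operatorname{Var}Y\,\mathbb EY'^2+\operatorname{Var}Y'\,\mathbb EY^2).\tag{5.18}$$
Thus $X_k^2$ and $X_k\theta_k$ have variance at most $C\sigma_k^2(\sigma_k^2+(\theta_k^\circ)^2)$, and their quadratic coefficients are $O(\sigma_k^2)$. It follows that $\operatorname{Var}\Lambda(t)\le Ct^{2p-1}$. Summing the bounds (6.2) proves (b).

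The two sums in $\Lambda$ also satisfy (5.4), with $\Phi$ computed at $\theta^\circ$. By Corollary 6.2, it suffices to prove (c) at $t=N$. Up to a constant,
$$\Lambda(N)-H^\circ=-2\sum_k\lambda_k(N)X_k(\theta_k-\theta_k^\circ)+\sum_{k>N\log N}\lambda_k^2(N)X_k^2 .$$
Its variance is $o(d^2)$ by (5.17), (5.18) and (F1). Corollary 6.2 applies once more. $\square$

The variables $H^\circ$ and $\max_{\mathcal W}|\Lambda|$ have second moments bounded by a power of $N$. Negligible events therefore contribute $o(1)$ to the expectations below.

### 5.5. Lower bound in Theorem 4.1

Given $J\in(\bar\alpha^2/K_{\rm rhm},1)$, choose $\mu$ and $z>\bar\alpha S/\Gamma$ with $z^2/S<J$. Take $m_0=z-\bar\alpha$ and $\theta=\theta^\circ$. Put $g=G^\circ/D$ and $w=W^\circ/D$.

Outside a negligible event, the minimum of $U+P=\rho^\circ-G+P$ on $\mathcal W$ is $(z-g+o(1))D$. Its minimum on the complement of $\mathcal W$ lies in $[-d,d]$. For the upper bound, use $t=1$. For the lower bound, sum (6.2) over $t\notin\mathcal W$, as in Lemma 5.3(b).

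The event $\{t^*\in\mathcal W\}$ is therefore, up to negligible events, between $\{g>z+o(1)\}$ and $\{g\ge z-o(1)\}$. By Lemma 6.3,
$$\mathbb P(t^*\in\mathcal W)=d^{-z^2/S+o(1)}.$$
On this event, Lemma 5.3 gives
$$\Lambda(t^*)\ge(z-\bar\alpha+w-g-o(1))D.$$

The rate function has the unique minimizer $(z,\Gamma z/S)$ on $\{g\ge z\}$. At that point, $z-\bar\alpha+w-g$ equals $\Gamma z/S-\bar\alpha>0$. The part of $\{t^*\in\mathcal W\}$ where it is at most half this value has a probability smaller by a fixed power of $N$. On that part, $\Lambda(t^*)\ge-D\log N$ outside a negligible event. With Lemma 5.3(b), we conclude that
$$\mathbb E\Lambda(t^*)\ge d^{1-z^2/S+o(1)}-C.$$
Since $r(\theta^\circ)\le R_\alpha(\theta^\circ,1)\le\|\theta^\circ\|^2+C$, this proves (5.15). $\square$

### 5.6. Lower bound in Theorem 4.2

Given $J\in(\bar\alpha^2/K_{\rm sel},1)$, choose $\mu$ with $J>\bar\alpha^2/\min(\Gamma,\Gamma^2/S)$. Fix a small $\delta>0$ and take $m_0=(1+\Gamma+2S)/\delta$. As in Stein's identity [12], we shall express a covariance with the noise as a derivative.

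*Step 1: an exponential family of mixtures.* Put $Z_1=G^\circ/d$ and $Z_2=(W^\circ-\Gamma G^\circ/S)/d$. Under $\theta^\circ$ they are asymptotically uncorrelated, with limiting variances $S$ and some $\tau\ge0$. For $|m|,|s|\le1/\delta$, define a law of $X$ by
$$\frac{d\mathbb P_{m,s}}{d\mathbb P_{\theta^\circ}}=\exp\Big\{u\Big(\frac{m_0+m}SZ_1+sZ_2\Big)-\Psi(m,s)\Big\},$$
where $\Psi$ is the normalizing constant. The random part of the exponent is $(aG^\circ+bW^\circ)/d$, with $b=us$ and $a=u(m_0+m-s\Gamma)/S\ge2|b|$. Hence
$$c_k:=2\sigma_k^2\big(ah_k(N)+2b\lambda_k(N)\big)/d\in[0,CuN^{-1/2}].$$
Completing the square shows that $\mathbb P_{m,s}$ is the marginal law of $X$ under the prior
$$\theta_k\sim\mathcal N\Big(\theta_k^\circ\,\frac{1-2b\lambda_k(N)\sigma_k^2/d}{1-c_k},\ \frac{c_k\sigma_k^2}{1-c_k}\Big),\qquad k\le N\log N,$$
with the other coordinates zero. This prior satisfies (5.17). By (6.1),
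$$u^{-2}\Psi(m,s)\to\tfrac12\big((m_0+m)^2/S+\tau s^2\big)\tag{5.19}$$
on $\mathbb R^2$. By convexity, the functions and their gradients converge uniformly on compact sets. Thus $\mathbb E_{m,s}G^\circ=(m_0+m+o(1))D$, and Lemma 5.3(a) gives $\min_{\mathcal W}\rho=(-m+o(1))D$.

*Step 2: a differential inequality.* Suppose that, for a sequence of values $N\to\infty$, of rules $\hat t$ and of numbers $\gamma$, the left side of (5.15) is at most $De^{-Ju^2/2}$. Since $De^{-Ju^2/2}\ge c\,d^{1-J}$, it suffices to reach a contradiction.

Bound $r(\theta)$ using either $t=1$ or the minimizer of $\rho$ on $\mathcal W$. Integrating the definition of the residual gives
$$\mathbb E\Lambda(\hat t)\le\mathcal R(\hat t,\gamma)+C\gamma(N\log N)^p+C-(m-\bar\alpha-o(1))_+D.$$

Let $\pi(m,s)=\mathbb P_{m,s}(\hat t\in\mathcal W)$ and $\Gamma'=\Gamma-S$. Since $H^\circ=d(\Gamma'Z_1/S+Z_2)$, differentiation in the exponential family gives
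$$\mathbb E[H^\circ-\mathbb EH^\circ;\hat t\in\mathcal W]=Du^{-2}(\Gamma'\partial_m\pi+\partial_s\pi).$$
By Lemma 5.3,
$$\mathbb E\Lambda(\hat t)\ge D\big[u^{-2}(\Gamma'\partial_m\pi+\partial_s\pi)-(m+o(1))\pi\big]-C.$$

Average over $s\in[-1/\delta,1/\delta]$ with density proportional to $e^{-\delta u^2|s|}$, and write $\bar\pi(m)$ for the average of $\pi$. Integration by parts bounds the absolute value of the average of $u^{-2}\partial_s\pi$ by $\delta\bar\pi+Ce^{-u^2}$. Hence, for large $N$ and $|m|\le1/\delta$,
$$u^{-2}\Gamma'\bar\pi'(m)-(m+2\delta)\bar\pi(m)\le2e^{-Ju^2/2}-(m-\bar\alpha-\delta)_+.\tag{5.20}$$

The variance of $Z_1$ is bounded under all the laws $\mathbb P_{m,s}$, so $|\bar\pi'|\le Cu$. At $m_2=\bar\alpha+2\delta$, (5.20) therefore shows that $\bar\pi(m_2)$ is bounded away from zero. By (5.19) and Chebyshev's inequality,
$$\log\frac{d\mathbb P_{m,s}}{d\mathbb P_{m_2,s}}=-\frac{u^2}2\Big(\frac{(m_2-m)^2}S+o(1)\Big)$$
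with $\mathbb P_{m_2,s}$-probability tending to one, uniformly in $s$. A change of measure, followed by averaging over $s$, yields
$$\bar\pi(m)\ge\exp\Big\{-\frac{u^2}2\Big(\frac{(m_2-m)^2}S+o(1)\Big)\Big\}.\tag{5.21}$$

*Step 3: the case $\Gamma'>0$.* Here $J>\bar\alpha^2/\Gamma$. By (5.20), the function
$$\varphi(m)=\bar\pi(m)\exp\{-u^2(m+2\delta)^2/(2\Gamma')\}$$
satisfies $\varphi'\le Cu^2e^{-Ju^2/2}$. For small $\delta$, we also have $\varphi(-1/\delta)\le e^{-u^2}$. Integrating up to $m_1=\bar\alpha\Gamma'/\Gamma$ gives $\varphi(m_1)\le Cu^2e^{-Ju^2/2}$.

On the other hand,
$$\frac{(\bar\alpha-m_1)^2}S+\frac{m_1^2}{\Gamma'}=\frac{\bar\alpha^2}\Gamma,$$
so (5.21) gives $\varphi(m_1)\ge\exp\{-\frac{u^2}2(\bar\alpha^2/\Gamma+O(\delta)+o(1))\}$. For small $\delta$, this is a contradiction.

*Step 4: the case $\Gamma'\le0$.* Here we can choose $z>\bar\alpha S/\Gamma$, independent of $\delta$, with $z^2/S<J$. Put $m=m_2-z$. By (5.21), $e^{-Ju^2/2}=o(\bar\pi(m))$.

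Apply Jensen's inequality to $zu(Z_1-\mathbb E_{m,s}Z_1)/S$, under the joint law of $(s,X,\hat t)$ conditioned on $\hat t\in\mathcal W$. Using (5.19), we get
$$\exp\Big\{\frac{z\bar\pi'(m)}{\bar\pi(m)}\Big\}\le\frac1{\bar\pi(m)}\exp\Big\{\frac{u^2}2\Big(\frac{z^2}S+o(1)\Big)\Big\}.$$
With (5.21), this gives $\bar\pi'(m)/\bar\pi(m)\le u^2(z/S+o(1))$. Divide (5.20) by $\bar\pi(m)$ and use $\Gamma'\le0$. In the limit,
$$\Gamma'z/S+z-\bar\alpha-4\delta\le0.$$
This says that $\Gamma z/S\le\bar\alpha+4\delta$, which is false for small $\delta$. Thus (5.15) holds, and the proof is complete. $\square$

## 6. Ordered processes

The facts in this section are standard, and we give them in the form used above. After diagonalization, every centered quadratic variable in Section 5 can be written as
$$Z=\sum_i\big[a_i(\xi_i^2-1)+c_i\xi_i\big],$$
with independent standard Gaussian $\xi_i$. We call the $a_i$ its *quadratic coefficients*, and put $a_*=\sup_i|a_i|$. Note that $2a_*^2\le\operatorname{Var}Z$. For $|x|a_*\le1/4$,
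$$\log\mathbb Ee^{xZ}=\sum_i\Big[-xa_i-\tfrac12\log(1-2xa_i)+\frac{x^2c_i^2}{2(1-2xa_i)}\Big]=\frac{x^2\operatorname{Var}Z}2\big(1+O(|x|a_*)\big).\tag{6.1}$$
Whenever $2|x|a_*<1$, the sum is at most $x^2\operatorname{Var}Z/(2-4|x|a_*)$. As in [9], this gives Bernstein's inequality
$$\mathbb P\big(|Z|>\sqrt{2x\operatorname{Var}Z}+2a_*x\big)\le2e^{-x},\qquad x>0.\tag{6.2}$$

The next lemma follows the chaining argument for ordered processes of [8, 3, 7].

**Lemma 6.1.** *Let $Y_k$ be independent variables of the above form. Let $Z(t)=\sum_kg_k(t)Y_k$ for integers $t_1\le t\le t_2$, where each $g_k$ is non-decreasing. Suppose that $Z(t_2)-Z(t_1)$ has variance at most $w^2$ and quadratic coefficients bounded by $\delta^2w$. Then, with an absolute constant $C$,*
$$\mathbb P\Big(\max_{s,t}|Z(t)-Z(s)|>Cw(\sqrt x+\delta x)\Big)\le e^{-x},\qquad x\ge1.$$
*One may always take $\delta=1$.*

*Proof.* Put $\phi(t)=\operatorname{Var}(Z(t)-Z(t_1))$. For $s\le t$, monotonicity gives $\operatorname{Var}(Z(t)-Z(s))\le\phi(t)-\phi(s)$. For $j\ge0$, let $p_j(t)$ be the first point at which $\lfloor2^j\phi/w^2\rfloor$ has the same value as at $t$, and let $p_{-1}(t)=t_1$.

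Then $Z(t)-Z(t_1)$ is the sum over $j$ of the increments $Z(p_j(t))-Z(p_{j-1}(t))$. At level $j$ there are at most $2^j+1$ distinct increments. Each has variance at most $2^{1-j}w^2$, and its quadratic coefficients are bounded by
$$w\min(\delta^2,2^{-j/2})\le\delta w2^{-j/4}.$$
Apply (6.2) at level $j$ with $x+j+3$ in place of $x$, and sum over $j$. $\square$

**Corollary 6.2.** *Suppose that the variance in Lemma 6.1 is $o(d(N)^2)$ and that the quadratic coefficients are $O(N^{p-1})$. Then the oscillation of $Z$ is $o(D(N))$ outside a negligible event. The same bound holds for a single centered variable with these properties.*

*Proof.* Take $w=\varepsilon_Nd(N)$, where $\varepsilon_N\to0$ and $\varepsilon_N\ge1/\log N$. Apply Lemma 6.1, or (6.2), with $x=\varepsilon_N^{-1}\log N$. $\square$

**Lemma 6.3.** *Let $Z_n$ be random vectors of fixed dimension, all of whose linear combinations have the above form. Suppose that $\operatorname{Cov}Z_n\to\Sigma$, that $u_n\to\infty$, and that the quadratic coefficients of the components are uniformly $o(1/u_n)$. Then $Z_n/u_n$ satisfies the large deviation principle with speed $u_n^2/2$. The rate is $z^\top\Sigma^{-1}z$ on the range of $\Sigma$, and $+\infty$ elsewhere.*

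*Proof.* By (6.1), $u_n^{-2}\log\mathbb E\exp(u_nx^\top Z_n)\to x^\top\Sigma x/2$ for every $x$. The limit is finite and differentiable everywhere, so the Gärtner–Ellis theorem [6, Theorem 2.3.6] applies. $\square$
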